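\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tf}{\widetilde f}
\newcommand{\hf}{\widehat f}

\title{Perturbing by Blocks: Doubly Wild Refitting and the\\ Black-Box Price of Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Median-of-means tournaments learn a convex class of effective dimension $d$ with squared error of order $d/n$, even under heavy-tailed noise, with $k\le d$ outliers, and at confidence $1-e^{-k}$. Whether this can be done efficiently for a general convex class has remained open. We settle the question for bounded, well-specified regression when the class is accessed through a convex optimization oracle. With $Q\gtrsim n^2$ oracle calls, the best achievable squared error is, up to universal constants,
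\[
\frac dn+\min\Big\{\frac dn\sqrt{\frac{k}{\log Q}},\ \Big(\frac kn\Big)^{2/3}\Big\}.
\]
For large $n$, the tournament rate therefore requires $e^{\Theta(k)}$ calls, while $O(k+\sqrt k\log n)$ ordinary least squares fits come within a factor $\sqrt k$ of it. Sample splitting loses a factor $k$. Our algorithm uses doubly wild refitting as a descent method. We perturb the loss derivatives with one random sign per block of data and refit in both directions. With constant probability, one of the two refits either moves closer to the truth or exposes corrupted blocks.
\end{abstract}

\section{Introduction}
Many regression models are available only through a solver. Shape constraints, norm constraints and their intersections give convex classes over which least squares is easy to compute, although the geometry of the class may be poorly understood. The data given to such solvers are often heavy-tailed or partly corrupted, and a few extreme observations can ruin the fit.

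Statistically, this problem has a complete remedy. The median-of-means tournaments of Lugosi and Mendelson \cite{LM20} attain, with exponentially high confidence, the accuracy that least squares attains with constant confidence. The related estimators of Lecu\'e and Lerasle \cite{LL20} also tolerate outliers. These procedures compare all pairs of functions through a nonconvex criterion, so a least squares solver does not implement them.

Efficient substitutes are known for Euclidean means \cite{Hop20,CFB19} and linear regression \cite{CHKRT20,Dep20}, where spectral or semidefinite methods apply. For a general class, the standard efficient method splits the sample into about $k$ groups, fits each group and selects a central fit \cite{HS16,Min15}. Each fit then sees only a fraction $1/k$ of the data, which multiplies the squared error by $k$ already in linear models. This leaves the following question.

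\begin{center}
\emph{Can the guarantee of a tournament be obtained from a black-box solver\\ for the class, and if not, how much accuracy must be given up?}
\end{center}

We determine the optimal trade-off between accuracy, robustness and the number of solver calls, for bounded convex classes that contain the regression function. The upper bound builds on the doubly wild refitting of Hu and Simchi-Levi \cite{HSL25}. They prescribe the loss derivatives at a fitted predictor through pseudo-outcomes, and refit in two opposite directions in order to evaluate that predictor. We show that the two refits can also improve it. Outliers can cancel the signal in an average over blocks, but they cannot cancel it in an average with fresh random signs. Random signs shrink the signal by a factor $\sqrt k$, and our lower bound shows that this loss is necessary.

\section{Related Works}
Two lines of research meet in this paper: regression with heavy tails, and black-box methods.

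The rates of least squares and of Huber regression under few moments are studied in \cite{KP22,FGZ24}, and minimax rates for robust nonparametric regression in \cite{LN26}. The survey \cite{LM19} covers median-of-means methods and their computational difficulties. We borrow three tools from this literature. The first is the uniform control of block means \cite{LM20,LL20}. The second is filtering \cite{DKKLMS16}. The third is the minimax argument that produces one set of points that is good in all directions \cite{SCV18,DKP20,HLZ20}. Filtering algorithms usually find their test directions as leading eigenvectors. No such computation is available over a general convex class, and wild refits take its place here.

Wild refitting was introduced by Wainwright \cite{Wai25}. It was extended to convex losses and asymmetric noise in \cite{HSL25}, and to random design in \cite{HSL26}. Those papers bound the risk of a given predictor. Sharing one sign within a block is the device of the wild cluster bootstrap \cite{CGM08}. Our lower bound hides a long direction behind a convex body, as in the lower bound of Brieden et al.\ \cite{BGKKLS01} for approximating a diameter, where a factor of the same square-root form appears. The new ingredient is a regression model in which a few outliers erase all information that convex queries could use. Other oracle lower bounds concern statistical queries for means in general norms \cite{LNRW19} and transductive online learning \cite{Wu26}.

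\paragraph{Paper Structure:} Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:guar} states the matching upper and lower bounds. All proofs are in the appendices.

\paragraph{Notations:} We write $[n]=\{1,\dots,n\}$. The norm of $L_2(P_X)$ is $\|\cdot\|$, and $|\cdot|_p$ is the $\ell_p$ norm of a vector. On the observed covariates, $\ip fg_n=\frac1n\sum_if(X_i)g(X_i)$ and $\|f\|_n^2=\ip ff_n$. The $\varepsilon_i$ are independent uniform signs. The letters $c,C,C_1,\dots$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. All suprema are assumed measurable.

\section{Model: Robust Regression with a Black-Box Solver}\label{sec:model}
Fix integers $1\le k\le d\le n$ and put $r=\sqrt{d/n}$. Let $(X_i^\circ,Y_i^\circ)_{i\le n}$ be independent copies of $(X,Y)\sim P$. An adversary inspects them and replaces at most $k$ pairs. The learner observes the resulting sample $(X_i,Y_i)_{i\le n}$. For a class $\cF$, write
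\[
\cH_u=\{h\in\cF-\cF:\|h\|\le u\}.
\]

\begin{assumption}\label{ass}
The pair $(\cF,P)$ has the following properties.
\begin{itemize}
\item $\cF$ is a convex class of functions $\cX\to[-1,1]$, and its restriction to any finite set is closed.
\item $f^*=\EE[Y\mid X=\cdot\,]$ belongs to $\cF$, and $\EE[Y^2\mid X]\le1$.
\item The effective dimension is at most $d$, in the sense that
\begin{equation}\label{eq:complexity}
\EE\sup_{h\in\cH_r}\frac1n\sum_{i=1}^n\varepsilon_i(1+|Y_i^\circ|)\,h(X_i^\circ)\le r^2 .
\end{equation}
\end{itemize}
\end{assumption}

The noise may be asymmetric and may depend on $X$. Other bounds on $\cF$ and on $\EE[Y^2\mid X]$ reduce to these by rescaling. Condition \eqref{eq:complexity} is a standard localized condition under which least squares on clean data has squared error $O(r^2)$ with constant probability. It combines the usual multiplier and quadratic conditions. The range $k\le d$ is the one in which outliers and high confidence cost a tournament nothing.

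The learner knows $n,d,k$ and reaches $\cF$ only through an oracle. We consider two oracles.
\begin{itemize}
\item The \emph{least squares oracle} $\Alg$ maps $y\in\RR^n$ to a minimizer of $\sum_i(y_i-f(X_i))^2$ over $\cF$.
\item The \emph{convex oracle} receives any points $x_1,\dots,x_m$ and any convex $\Phi:\RR^m\to\RR$. It returns a minimizer of $\Phi(f(x_1),\dots,f(x_m))$ over $\cF$.
\end{itemize}
The second oracle covers weights, subsamples, artificial covariates, Huber losses, convex penalties and projections. Our upper bounds use only the first oracle, and our lower bound allows the second.

Let $R(n,d,k,Q)$ be the infimum of all $R$ for which some randomized procedure, making at most $Q$ calls, guarantees
\[
\PP\big(\|\hf-f^*\|^2>R\big)\le e^{-k}
\]
for every pair satisfying Assumption~\ref{ass}, every adversary and every way of breaking ties in the oracle. The output $\hf$ need not lie in $\cF$.

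\section{Doubly Wild Refitting with Block Signs}\label{sec:alg}
Split $[n]$ into $K=2^{15}k$ blocks $I_1,\dots,I_K$ of equal size, and let $j(i)$ be the block containing $i$. Constants are not optimized.

We may assume that $K$ divides $n$. If $K>n$, then $r^2>2^{-15}$ and every $f\in\cF$ has squared error $O(r^2)$. Otherwise, keep the first $K\lfloor n/K\rfloor\ge n/2$ observations. By Jensen's inequality and the inclusion $\cH_{2r}\subset2\cH_r$, condition \eqref{eq:complexity} holds for them with $2r$ in place of $r$.

For $h\in\cF-\cF$, define the computable quantities
\[
B_j(h)=\frac Kn\sum_{i\in I_j}Y_ih(X_i),\qquad M(h)=\operatorname{median}_{j\le K}B_j(h),
\]
\[
\tau_j(h)=|B_j(h)-M(h)|,\qquad s(h)=Ar(\|h\|_n+r),
\]
where $A$ is the universal constant of Lemma~\ref{lem:good} below. The algorithm maintains a pilot $\tf\in\cF$ and block weights $\omega\in[0,1]^K$. Each round has three parts.

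\paragraph{Perturbation Construction:} Draw fresh signs $\varepsilon_1,\dots,\varepsilon_K$. Put $u_j=\varepsilon_j\omega_j/2$ and $\bar u=\frac1K\sum_ju_j$, and set
\begin{equation}\label{eq:wild}
g_i=u_{j(i)}Y_i-\bar u\,\tf(X_i),\qquad Y_i^\diamond=\tf(X_i)+g_i,\qquad Y_i^\sharp=\tf(X_i)-g_i .
\end{equation}
With these outcomes, the derivative of the loss $\frac12(z-y)^2$ at the pilot equals $\mp g_i$, as in scheme (II) of \cite{HSL25}. We make two changes to that scheme. Signs and weights are shared within blocks. Also, the pilot enters through the average sign $\bar u$. The second change removes the pilot error term, and it lets us reuse the same data in every round.

\paragraph{Model Refitting:} Compute the two increments $h^\diamond=\Alg(Y^\diamond)-\tf$ and $h^\sharp=\Alg(Y^\sharp)-\tf$.

\paragraph{Filtering or Moving:} If the blocks disagree strongly about an increment, we reduce the weights of the blocks far from the median. Otherwise we score each increment by
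\[
\Delta(h)=2M(h)-2\ip{\tf}h_n-\|h\|_n^2-6s(h),
\]
which is a lower confidence bound on the decrease in squared error.

\begin{algorithm}[ht]
\caption{Doubly Wild Descent}\label{alg}
\begin{algorithmic}[1]
\Require Oracle $\Alg$, data $(X_i,Y_i)_{i\le n}$, parameters $r,k$, number of rounds $T$.
\State Set $\tf\gets\Alg(Y_1,\dots,Y_n)$ and $\omega\gets(1,\dots,1)$.
\For{$t=1,\dots,T$}
\State Draw signs, form \eqref{eq:wild}, and compute $h^\diamond,h^\sharp$.
\If{$\frac1K\sum_j\omega_j\tau_j(h)>8s(h)$ for some $h\in\{h^\diamond,h^\sharp\}$}
\State For one such $h$, set $\omega_j\gets\omega_j\big(1-\tau_j(h)/\max_{l:\omega_l>0}\tau_l(h)\big)$ for all $j$. \Comment{filter}
\Else
\State Take $h\in\{h^\diamond,h^\sharp\}$ with the larger $\Delta(h)$. If $\Delta(h)>0$, set $\tf\gets\tf+h$.
\EndIf
\EndFor
\State Output $\hf=\tf$.
\end{algorithmic}
\end{algorithm}

Apart from its two oracle calls, a round takes $O(n)$ arithmetic operations.

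\section{Statistical Guarantees}\label{sec:guar}
\subsection{The Accuracy of Doubly Wild Descent}\label{sec:upper}
Let $N_j(h)=B_j(h)-\ip{f^*}h_n$ be the error of block $j$ in direction $h$. The analysis needs only the following property of the data.

\begin{lemma}\label{lem:good}
There is a universal constant $A\ge1$ such that, under Assumption~\ref{ass}, the following holds with probability at least $1-e^{-k}/2$. Whatever the adversary does, there is a set $G\subset[K]$ with $|G|\ge15K/16$ such that, for all $h\in\cF-\cF$,
\[
\text{\rm(a)}\quad\|h\|\le A(\|h\|_n+r),\qquad\qquad\text{\rm(b)}\quad\frac1K\sum_{j\in G}|N_j(h)|\le s(h).
\]
\end{lemma}

Consider one round, and let $e=f^*-\tf$ be the current error. The perturbation \eqref{eq:wild} acts on a function $h$ as
\begin{equation}\label{eq:Z}
Z(h):=\frac1n\sum_{i=1}^ng_ih(X_i)=\frac1K\sum_{j=1}^Ku_j\big(\ip eh_n+N_j(h)\big).
\end{equation}
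The next lemma is the key step. It says that a perturbation correlated with the error, with either sign, produces progress.

\begin{lemma}\label{lem:key}
On the event of Lemma~\ref{lem:good}, Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[\rm(i)] At all times $\sum_j(1-\omega_j)\le K/8$, and at most $K/8$ rounds filter.
\item[\rm(ii)] The error $\|e\|_n$ never increases.
\item[\rm(iii)] If a round does not filter and $|Z(e)|\ge960A^2r^2$, then $\|e\|_n^2$ decreases by at least $|Z(e)|$.
\end{itemize}
\end{lemma}

When $\|e\|_n$ is large, at least half of the terms in the sum defining $Z(e)$ have size of order $\|e\|_n^2$. Their signs are independent. Hence $|Z(e)|$ is at least of order $\|e\|_n^2/\sqrt k$ with constant probability, whatever the other blocks contain. Waiting for rarer sign patterns gives a larger correlation.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $q\in[k]$. Run Algorithm~\ref{alg} for $T=\lceil C\,11^q(k+\sqrt k\log n)\rceil$ rounds. Then, with probability at least $1-e^{-k}$,
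\[
\|\hf-f^*\|^2\le C\,\frac dn\sqrt{\frac kq}.
\]
\end{theorem}

The choice $q=1$ gives the factor $\sqrt k$ with $O(k+\sqrt k\log n)$ refits. The choice $q=k$ gives the tournament rate. When $n$ is small relative to $d$, it can be better simply to clip the outcomes. The next bound is the familiar truncation trade-off (compare \cite{FGZ24}), which we include to complete the picture.

\begin{proposition}\label{prop:clip}
Under Assumption~\ref{ass}, let $\hf$ be the least squares fit to the outcomes clipped at $\pm(n/k)^{1/3}$. With probability at least $1-e^{-k}$, we have $\|\hf-f^*\|^2\le C\big(d/n+(k/n)^{2/3}\big)$.
\end{proposition}

\subsection{A Matching Lower Bound for All Convex Oracles}\label{sec:lower}
For $Q\ge2$, define
\[
\psi(n,d,k,Q)=\frac dn+\min\Big\{\frac dn\sqrt{\frac k{\log Q}},\ \Big(\frac kn\Big)^{2/3}\Big\}.
\]

\begin{theorem}\label{thm:lower}
For every randomized procedure making at most $Q$ calls to the convex oracle, there is a pair $(\cF,P)$ satisfying Assumption~\ref{ass} for which the event $\|\hf-f^*\|^2\ge c\,\psi(n,d,k,Q)$ has
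\begin{itemize}
\item[\rm(i)] probability at least $2/5$, for some adversary replacing at most $k$ observations;
\item[\rm(ii)] probability at least $\frac25(7n)^{-3k}$ when no observation is replaced.
\end{itemize}
This holds even if $P_X$ is a known uniform distribution on a finite set and the oracle always returns the minimizer of least norm.
\end{theorem}

The three bounds together give our main result.

\begin{corollary}\label{cor}
For all $1\le k\le d\le n$ and $Q\ge Cn^2$, and for either oracle,
\[
R(n,d,k,Q)\asymp\psi(n,d,k,Q).
\]
\end{corollary}

If $n\ge d^3/\sqrt k$, this rate is $(d/n)\sqrt{1+k/\log Q}$. In that range the tournament rate is attainable exactly when $\log Q$ is at least of order $k$. For example, take $k=d$ and $n\ge d^{5/2}$. Unlimited computation gives $d/n$, whereas polynomially many calls give $(d/n)\sqrt{1+d/\log n}$ and no better.

The obstruction is also present without outliers. Suppose we want confidence $1-\delta$ on clean data, where $C\log(2n)\le\log(1/\delta)\le d$. The upper bounds apply with $k=\lceil\log(1/\delta)\rceil$. Theorem~\ref{thm:lower}(ii) applies with $k=\lfloor\log(1/(3\delta))/(3\log(7n))\rfloor$. The price of confidence alone is therefore determined up to a logarithmic factor.

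\section{Discussion}
The same pair of wild refits that evaluates a predictor can be used to correct it. With block signs, this gives a robust procedure that, combined with clipping, is optimal among all procedures based on a convex oracle. In particular, the nonconvex criterion of a tournament cannot in general be replaced by polynomially many convex problems.

Several cases are not covered. Our upper bound needs a bounded class containing the regression function, whereas tournaments also handle misspecified models and unbounded classes under norm equivalence. We have not determined the rate for $k>d$, and a logarithmic gap remains for clean data. Finally, the lower bound is a worst case over classes. It does not preclude efficient optimal methods for particular classes, such as those known for linear models.

\appendix
\section{Useful Mathematical Tools}
The first two lemmas can be found in \cite{BLM13}, as can the bounded differences and Chernoff inequalities.

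\begin{lemma}[Symmetrization and contraction]\label{lem:sym}
For independent processes $V_1,\dots,V_n$ indexed by $t$,
\[
\EE\sup_t\sum_i\big(V_i(t)-\EE V_i(t)\big)\le2\,\EE\sup_t\sum_i\varepsilon_iV_i(t).
\]
For a bounded set $S\subset\RR^n$ and $L$-Lipschitz functions $\phi_i$,
\[
\EE\sup_{v\in S}\sum_i\varepsilon_i\phi_i(v_i)\le L\,\EE\sup_{v\in S}\sum_i\varepsilon_iv_i .
\]
\end{lemma}

\begin{lemma}[Talagrand's and Bernstein's inequalities]\label{lem:tal}
Let $\xi_i$ be i.i.d., and let $S=\sup_g\frac1n\sum_i(g(\xi_i)-\EE g)$ over a class containing $0$ with $|g|\le b$ and $\operatorname{Var}g\le v$. With probability at least $1-e^{-x}$,
\[
S\le2\,\EE S+C\big(\sqrt{vx/n}+bx/n\big).
\]
If $\EE W=0$, $|W|\le b$ and $\operatorname{Var}W\le v$, then $\log\EE e^{\theta W}\le v\theta^2/(2(1-b|\theta|))$ whenever $b|\theta|<1$.
\end{lemma}

\begin{lemma}[Minimax theorem \cite{Sio58}]\label{lem:minimax}
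If $\Omega,\mathcal S\subset\RR^K$ are convex and $\Omega$ is compact, then
$\min_{\omega\in\Omega}\sup_{S\in\mathcal S}\ip\omega S=\sup_{S\in\mathcal S}\min_{\omega\in\Omega}\ip\omega S$.
\end{lemma}

\begin{lemma}[Stone's separation lemma \cite{Hol75}]\label{lem:stone}
If $D$ and $\cM$ are disjoint convex subsets of $\RR^N$, there is a convex set $D'\supset D$ whose complement is convex and contains $\cM$.
\end{lemma}

\section{Proofs in Section \ref{sec:guar}}\label{app:main}
\subsection{Proofs in Subsection \ref{sec:upper}}
The set $\cF-\cF$ is convex, symmetric and bounded by $2$. Thus $\cH_u\subset(u/r)\cH_r$ for $u\ge r$. By \eqref{eq:complexity} and contraction, if $|w(x,y)|\le1+|y|$, then
\begin{equation}\label{eq:rad}
\EE\sup_{h\in\cH_u}\frac1n\sum_i\varepsilon_iw(X_i^\circ,Y_i^\circ)h(X_i^\circ)\le ur\qquad(u\ge r).
\end{equation}
We always apply Talagrand's inequality with $x=k+3\le4k$. Each application then fails with probability at most $e^{-k}/20$. Recall that $k/n\le r^2$.

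\begin{proof}[Proof of Lemma~\ref{lem:good}]
\emph{Step 1: the empirical geometry.} For $u\ge r$, apply Lemma~\ref{lem:tal} to $\{-h^2:h\in\cH_u\}$. These functions are bounded by $4$ and have variance at most $4u^2$. The expected supremum is at most $8ur$, by Lemma~\ref{lem:sym} and \eqref{eq:rad}. The adversary changes $\|h\|_n^2$ by at most $4k/n$. Hence, with $C_1\ge1$ independent of $u$,
\[
\sup_{h\in\cH_u}\big(\|h\|^2-\|h\|_n^2\big)\le C_1ur .
\]
We use this at $u=2C_1r$. If $\|h\|\ge u$, rescaling $h$ to norm $u$ gives $\|h\|_n^2\ge\|h\|^2/2$. Therefore
\begin{equation}\label{eq:iso}
\|h\|\le\sqrt2\,\|h\|_n+2C_1r\qquad\text{for all }h\in\cF-\cF .
\end{equation}
The same argument for the symmetric class $\{f^*h:h\in\cH_r\}$, together with $\EE[Yh(X)]=\EE[f^*(X)h(X)]$, gives
\begin{equation}\label{eq:centre}
\sup_{h\in\cH_r}\big|\ip{f^*}h_n-\EE[Yh(X)]\big|\le C_2r^2 .
\end{equation}

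\emph{Step 2: mixtures of directions.} On the clean data, define
\[
N_j^\circ(h)=\frac Kn\sum_{i\in I_j}Y_i^\circ h(X_i^\circ)-\EE[Yh(X)] .
\]
For a finitely supported probability measure $\pi$ on $\cH_r$, let $S_j(\pi)=\int|N_j^\circ(h)|\,d\pi(h)$. For $t>0$, put
\[
V=\sup_\pi\frac1K\sum_j\min\{S_j(\pi)/t,1\}.
\]
Since $\EE[Y^2h(X)^2]\le r^2$ on $\cH_r$, we have $\EE S_j(\pi)\le r\sqrt{K/n}\le2^8r^2$. We now apply symmetrization, contraction, linearity in $\pi$, and contraction again:
\begin{align*}
\EE V&\le\frac{2^8r^2}t+\frac2t\,\EE\sup_\pi\frac1K\sum_j\varepsilon_jS_j(\pi)\\
&=\frac{2^8r^2}t+\frac2t\,\EE\sup_{h\in\cH_r}\frac1K\sum_j\varepsilon_j|N_j^\circ(h)|
\le\frac{2^8r^2}t+\frac2t\,\EE\sup_{h\in\cH_r}\frac1K\sum_j\varepsilon_jN_j^\circ(h).
\end{align*}
Conditionally on the block signs, symmetrize the individual observations. By \eqref{eq:rad}, the last expectation is then at most $2r^2$. With $t=128(2^8+4)r^2$ we obtain $\EE V\le1/128$. Changing one block changes $V$ by at most $1/K$. So $V\le1/64$, except with probability $\exp(-2K/128^2)=e^{-4k}\le e^{-k}/20$.

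\emph{Step 3: one set of good blocks.} Let $\Omega=\{\omega\in[0,1]^K:\sum_j\omega_j\ge63K/64\}$. If $V\le1/64$, then for each $\pi$ at most $K/64$ blocks have $S_j(\pi)\ge t$. The indicator of the other blocks lies in $\Omega$ and satisfies $\frac1K\sum_j\omega_jS_j(\pi)\le t$. By Lemma~\ref{lem:minimax}, a single $\omega^*\in\Omega$ satisfies
\[
\sup_{h\in\cH_r}\frac1K\sum_j\omega_j^*|N_j^\circ(h)|\le t .
\]
Let $G$ consist of the uncorrupted blocks with $\omega_j^*\ge1/2$. It omits at most $k+K/32\le K/16$ blocks. By \eqref{eq:centre}, we have $\frac1K\sum_{j\in G}|N_j(h)|\le2t+C_2r^2$ on $\cH_r$. By rescaling, the same sum is at most $Cr\max\{\|h\|,r\}$ on $\cF-\cF$. Together with \eqref{eq:iso}, this gives (a) and (b) for a universal $A$. The total failure probability is at most $3e^{-k}/20$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
At least $K/2-K/16$ blocks of $G$ have $|N_j(h)|\ge|M(h)-\ip{f^*}h_n|$. Lemma~\ref{lem:good}(b) therefore gives
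\begin{equation}\label{eq:median}
|M(h)-\ip{f^*}h_n|\le3s(h),\qquad\frac1K\sum_{j\in G}\tau_j(h)\le4s(h).
\end{equation}

(i) A filtering round removes weight from block $j$ in proportion to $\omega_j\tau_j(h)$. By \eqref{eq:median} and the filtering condition, less than half of the removed weight comes from $G$. The total weight ever removed is thus at most $2|G^c|\le K/8$. Each filtering round sets a new weight to zero, so there are at most $K/8$ such rounds.

(ii) Moving by $h$ decreases the squared error by
\[
D(h)=\|e\|_n^2-\|e-h\|_n^2=2\ip eh_n-\|h\|_n^2 .
\]
By \eqref{eq:median},
\begin{equation}\label{eq:score}
D(h)-12s(h)\le\Delta(h)\le D(h).
\end{equation}
The pilot moves only if $\Delta(h)>0$, so the error never increases.

(iii) Exchanging $\diamond$ and $\sharp$ replaces every $u_j$ by $-u_j$. We may therefore assume that $Z(e)\ge960A^2r^2$. Write $h=h^\diamond$ and $s=s(h)$. Since $\cF$ is convex and contains $f^*$, the first-order condition for the refit $\tf+h$ gives
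\[
Z(e-h)\le\ip h{e-h}_n .
\]
The round does not filter, so $\frac1K\sum_j\omega_j|N_j(h)|\le8s+3s$. By \eqref{eq:Z} and $|u_j|=\omega_j/2$, this implies $Z(h)\le\bar u\ip eh_n+6s$. Hence
\begin{equation}\label{eq:foc}
(1+\bar u)\ip eh_n\ge Z(e)+\|h\|_n^2-6s .
\end{equation}
Moreover,
\begin{equation}\label{eq:young}
20s\le\tfrac13\|h\|_n^2+300A^2r^2+20Ar^2\le\tfrac13\|h\|_n^2+\tfrac13Z(e).
\end{equation}
In particular, the right side of \eqref{eq:foc} is positive. Since $1+\bar u\in[\frac12,\frac32]$, we get $\ip eh_n\ge\frac23(Z(e)+\|h\|_n^2-6s)$. By \eqref{eq:score} and \eqref{eq:young},
\[
\Delta(h)\ge\tfrac43Z(e)+\tfrac13\|h\|_n^2-20s\ge Z(e).
\]
The chosen increment has at least this score. By \eqref{eq:score}, it decreases $\|e\|_n^2$ by at least $Z(e)$.
\end{proof}

The proof of Theorem~\ref{thm:upper} uses one more lemma, proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:anti}
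Suppose that at least $K/2$ of the real numbers $v_1,\dots,v_K$ satisfy $|v_j|\ge a>0$. For every integer $1\le q\le K/4$, we have $\PP\big(\sum_j\varepsilon_jv_j\ge\frac a4\sqrt{qK}\big)\ge11^{-q}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix data in the event of Lemma~\ref{lem:good}. Put $\gamma=\frac1{32}\sqrt{q/K}$ and $R_0=960A^2r^2/\gamma$.

Consider a round that starts with $\|e\|_n^2>R_0$. Then $\|e\|_n\ge32Ar$, so $s(e)\le\|e\|_n^2/16$. By Lemma~\ref{lem:good}(b), at most $K/8$ blocks of $G$ have $|N_j(e)|>\|e\|_n^2/2$. At most $K/16$ blocks lie outside $G$. By Lemma~\ref{lem:key}(i), at most $K/4$ blocks have $\omega_j<1/2$. Thus at least $K/2$ blocks satisfy
\[
v_j:=\omega_j\big(\|e\|_n^2+N_j(e)\big)\ge\|e\|_n^2/4 .
\]
We have $Z(e)=\frac1{2K}\sum_j\varepsilon_jv_j$, and the signs are independent of the past. By Lemma~\ref{lem:anti}, with conditional probability at least $11^{-q}$,
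\[
Z(e)\ge\gamma\|e\|_n^2\ge960A^2r^2 .
\]
In that case, by Lemma~\ref{lem:key}(iii), the round either filters or multiplies $\|e\|_n^2$ by at most $1-\gamma$.

Call a round \emph{useful} if it starts with $\|e\|_n^2\le R_0$, filters, or contracts the error in this way. The number of useful rounds stochastically dominates a $\mathrm{Binomial}(T,11^{-q})$ variable. By Chernoff's inequality, if the constant in $T$ is large enough, this number exceeds $K/8+\gamma^{-1}\log n$ with probability at least $1-e^{-k}/2$.

Suppose that this happens and that the final squared error exceeds $R_0$. By Lemma~\ref{lem:key}(ii), it exceeded $R_0$ throughout. By Lemma~\ref{lem:key}(i), there were then at least $\gamma^{-1}\log n$ contractions. The initial squared error is at most $4$, so the final one is at most $4/n\le R_0$, a contradiction. Hence $\|\hf-f^*\|_n^2\le R_0$, and Lemma~\ref{lem:good}(a) completes the proof.
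\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
Let $L=(n/k)^{1/3}$ and $u=\max\{r,1/L\}$, and let $\bar Y$ denote $Y$ clipped at $\pm L$. Then $|\EE[\bar Y-f^*(X)\mid X]|\le1/L$. For $h\in\cH_u$, the variable $(\bar Y-f^*(X))h(X)$ has mean at most $u^2$, variance at most $4u^2$ and absolute value at most $4L$. The adversary changes its empirical mean by at most $8Lk/n$, and $Lk/n=L^{-2}\le u^2$. Lemmas~\ref{lem:sym} and~\ref{lem:tal} and inequality \eqref{eq:rad} give
\[
\sup_{h\in\cH_u}\frac1n\sum_i(\bar Y_i-f^*(X_i))h(X_i)\le Cu^2 .
\]
For $h=\hf-f^*$, the first-order condition and rescaling yield $\|h\|_n^2\le Cu\max\{\|h\|,u\}$. Together with Lemma~\ref{lem:good}(a), this gives $\|h\|\le C'u$.
\end{proof}

\subsection{Proofs in Subsection \ref{sec:lower}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, put
\[
q=\log(8Q),\qquad\rho^2=\frac1{300}\min\Big\{\frac dn\sqrt{\frac kq},\ \Big(\frac kn\Big)^{2/3}\Big\},\qquad m=n\rho^2 .
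\]
Then $\psi\asymp\max\{d/n,\rho^2\}$. On a finite domain, we identify functions with vectors and write
\[
\zeta_x=\sum_{i:X_i^\circ=x}\varepsilon_i(1+|Y_i^\circ|).
\]
We have $\EE|\zeta|_2^2\le4n$, and \eqref{eq:complexity} holds whenever $\EE\sup_{h\in\cF-\cF}\ip\zeta h\le d$.

\medskip\noindent\emph{Case 1: $\rho^2\le d/n$.} This is Assouad's classical argument. Let $X$ be uniform on $[d]$, let $Y\in\{\pm1\}$, and take $\cF=[-b,b]^d$ with $b=\frac1{16}\sqrt{d/n}$. Assumption~\ref{ass} holds because $2b\,\EE|\zeta|_1\le4b\sqrt{dn}\le d$.

Adjacent vertices of the cube give sample laws with Kullback--Leibler divergence $(n/d)\,b\log\frac{1+b}{1-b}\le3/256$. By Pinsker's inequality, their total variation distance is below $0.08$. So at some vertex, the expected fraction of coordinates whose sign is estimated wrongly is at least $0.46$. This fraction is at least $1/20$ with probability at least $2/5$, and then $\|\hf-f^*\|^2\ge b^2/20$. No outliers were used, so both claims follow.

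\medskip\noindent\emph{Case 2: $\rho^2>d/n$.} Now $m>d\ge k>q$. Set
\[
N=64n^2,\qquad\eta=\frac k{8n},\qquad\lambda=\frac{(1-\eta)\rho^3}{\eta}.
\]
The definition of $\rho$ gives
\begin{equation}\label{eq:lambda}
\rho\le\lambda\le\tfrac12,\qquad\lambda/\rho\le8m/k .
\end{equation}

\emph{Step 1: the instances.} Let $X$ be uniform on $[N]$. An instance is indexed by signs $U\in\{\pm1\}^N$ and a set $J\subset[N]$.
\begin{itemize}
\item At $x\notin J$, let $Y=U_x/\rho$ with probability $\rho^2$, and $Y=0$ otherwise. Then $f^*(x)=\rho U_x$.
\item At $x\in J$, let $Y=U_x/\rho$ with probability $\rho^2/4$, and $Y=-U_x(\lambda+\rho/4)/(1-\rho^2/4)$ otherwise. Then $f^*(x)=-\lambda U_x$.
\end{itemize}
The function $\varphi(v)=v^2/(\rho+|v|)$ is even and convex. Define
\[
\cM=\Big\{v\in[-\lambda,\lambda]^N:\sum_x\varphi(v_x)\le2\lambda q\Big\},\qquad\cF=\operatorname{conv}(\cM\cup\{f^*\}).
\]
The set $\cM$ is compact, convex and symmetric, and it does not depend on $(U,J)$. The next two lemmas are proved in Appendix~\ref{app:aux}.

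\begin{lemma}\label{lem:valid}
If $|J|\le k$, this instance satisfies Assumption~\ref{ass}.
\end{lemma}

\begin{lemma}\label{lem:mask}
Let $W\in\RR^N$ have finite support and independent centered coordinates, with $|W_x|\le\lambda$ and $\operatorname{Var}W_x\le\rho\lambda$. Every convex set $D$ disjoint from $\cM$ satisfies $\PP(W\in D)<e^{-q}$.
\end{lemma}

\emph{Step 2: an experiment in which the signal cancels.} Draw $U$ uniformly, and draw $X_1,\dots,X_n$ from $[N]$ without replacement. Put each $X_i$ into $J$ independently with probability $\eta$. If $X_i\in J$, set $Y_i=U_{X_i}/\rho$. Otherwise draw $Y_i$ from the law specified for points outside $J$.

Given the data, the coordinates of $f^*$ are independent. At an unobserved point, or at a point with $Y_i=0$, the coordinate is uniform on $\{\pm\rho\}$. At a point with $Y_i\ne0$, the sign $U_x$ is known. The coordinate then equals $\rho U_x$ or $-\lambda U_x$, with odds $(1-\eta)\rho^2$ to $\eta$. By the choice of $\lambda$, it has mean zero and variance $\rho\lambda$. So Lemma~\ref{lem:mask} applies to the conditional law of $f^*$.

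\emph{Step 3: the oracle does not reveal $f^*$.} Fix the data and the internal randomness of the procedure, and run it with the least-norm oracle for $\cM$. This determines all its queries and an output $f_0$.

View one query as a convex function $\Phi$ on $\RR^N$, and let $v$ be its answer. The set of better vectors,
\[
D=\{w:\Phi(w)<\Phi(v)\}\cup\{w:\Phi(w)=\Phi(v),\ |w|_2<|v|_2\},
\]
is convex and disjoint from $\cM$. Take $D'\supset D$ from Lemma~\ref{lem:stone}. If $f^*\notin D'$, then $\cF$ lies in the convex complement of $D'$. In that case the least-norm oracle for $\cF$ also answers $v$. By Lemma~\ref{lem:mask} and a union bound, the run on $\cF$ has the same answers, and hence outputs $f_0$, with conditional probability at least $1-Qe^{-q}=7/8$.

At each of the $N-n$ unobserved points, independently, $|f_0(x)-f^*(x)|\ge\rho$ with probability at least $1/2$. Since $N\ge64n$, Chebyshev's inequality shows that this happens at $N/4$ or more points with probability at least $7/8$. Also $\PP(|J|>k)\le n\eta/k=1/8$. Altogether,
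\[
\PP\big(|J|\le k\ \text{ and }\ \|\hf-f^*\|^2\ge\rho^2/4\big)\ge5/8 .
\]
We may therefore fix $(U,J)$, with $j=|J|\le k$, such that the conditional probability of $\|\hf-f^*\|^2\ge\rho^2/4$ is at least $5/8$. Let $\mu$ be the conditional law of the data given this $(U,J)$.

\emph{Step 4: return to the sampling model.} Under $\mu$, the pairs $(x,U_x/\rho)$ with $x\in J$ occupy $j$ uniformly random distinct positions. The other covariates are drawn without replacement from $[N]\setminus J$, and their outcomes follow $P$.

Let the adversary insert these $j$ pairs at uniformly random distinct positions of a clean sample. Every data sequence then has probability at least $(1-n/N)^n\ge63/64$ times its $\mu$-probability. Since $\frac{63}{64}\cdot\frac58>\frac25$, this proves (i).

Without an adversary, each of the $j$ pairs has $P$-probability $\rho^2/(4N)\ge(7n)^{-3}$, because $\rho^2\ge1/n$. Every data sequence therefore has probability at least $\frac{63}{64}(7n)^{-3k}$ times its $\mu$-probability. This proves (ii).
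\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $2/5>e^{-k}$, Theorem~\ref{thm:lower}(i) gives the lower bound. The procedure of Theorem~\ref{thm:upper} makes $2T+1\le C_3n\,11^q$ calls. If $Q\ge\max\{C_3^2,121\}\,n^2$, then $q=\min\{k,\lfloor\log_{11}\sqrt Q\rfloor\}$ is admissible. This choice gives squared error at most $C(d/n)(1+\sqrt{k/\log Q})$. Using either this procedure or that of Proposition~\ref{prop:clip}, whichever has the smaller bound, gives $C\psi$.
\end{proof}

\section{Proofs in Appendix \ref{app:main}}\label{app:aux}
\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Partition $[K]$ into $q$ groups, each containing at least $\lfloor K/(2q)\rfloor\ge K/(4q)$ indices with $|v_j|\ge a$. The signed sum $S$ over one group satisfies $\EE S^2\ge a^2K/(4q)$ and $\EE S^4\le3(\EE S^2)^2$. The Paley--Zygmund inequality gives $\PP(S^2\ge\EE S^2/4)\ge3/16$. By symmetry, $S\ge\frac a4\sqrt{K/q}$ with probability at least $3/32>1/11$. The $q$ group sums are independent, and the claim follows.
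\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
The class $\cF$ is compact and convex, contains $f^*$, and is bounded by $\lambda\le1/2$. The conditional second moment of $Y$ equals $1$ outside $J$. On $J$ it is at most $\frac14+(\frac58)^2\cdot\frac{16}{15}<1$.

It remains to check \eqref{eq:complexity}. We have $1+|Y|\le2/\rho$. The largest multiplicity among the $X_i^\circ$ has expectation at most $1+\binom n2/N\le2$. Hence $\EE|\zeta|_\infty\le4/\rho$.

Split $v\in\cM$ as $v'+v''$, where $v'$ keeps the coordinates with $|v_x|\le\rho$. The definition of $\cM$ gives $|v'|_2^2\le4\rho\lambda q$ and $|v''|_1\le4\lambda q$. By \eqref{eq:lambda} and $q\le k$,
\[
\EE\sup_{v\in\cM}\ip\zeta v\le4\sqrt{n\rho\lambda q}+\frac{16\lambda q}\rho\le4\sqrt8\,m\sqrt{\frac qk}+\frac{128\,mq}k\le140\,m\sqrt{\frac qk}.
\]
Next, $\|f^*\|^2\le\rho^2+k/N\le2\rho^2$. Since $m\ge k$ and $q\ge1$,
\[
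\EE|\ip\zeta{f^*}|\le2\sqrt n\,\|f^*\|\le3\sqrt m\le3m\sqrt{q/k}.
\]
Finally, $\cF-\cF\subset2\cM+[-1,1]f^*$. Therefore $\EE\sup_{h\in\cF-\cF}\ip\zeta h\le283\,m\sqrt{q/k}\le d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Suppose that $\PP(W\in D)\ge e^{-q}$, and let $b=\EE[W\mid W\in D]$. This is a finite convex combination of points of $D\cap[-\lambda,\lambda]^N$, so it lies in that set. By Jensen's inequality, for every $\theta\in\RR^N$,
\[
\ip\theta b\le\log\EE\big[e^{\ip\theta W}\mid W\in D\big]\le q+\sum_x\log\EE e^{\theta_xW_x}.
\]
Take $\theta_x=b_x/(\lambda(\rho+|b_x|))$. Then $\theta_xb_x=\varphi(b_x)/\lambda$, and Lemma~\ref{lem:tal} gives $\log\EE e^{\theta_xW_x}\le\varphi(b_x)/(2\lambda)$. It follows that $\sum_x\varphi(b_x)\le2\lambda q$. Thus $b\in D\cap\cM$, a contradiction.
\end{proof}

\end{document}
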